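# Estimating a mean function that is anisotropic in unknown coordinates: optimal interior rates from a random common design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n$ independent random fields on $[0,1]^d$ be recorded at the same $J$ sites, with uniformly bounded variances. We study mean functions $f\circ\Phi$, where $f$ is anisotropic Hölder with unknown exponents in a given compact range, and $\Phi$ is an unknown, sufficiently smooth and uniformly nondegenerate change of coordinates. The sites are drawn once from a density bounded above and below. With high probability, the realized design and one model selection estimator give a squared $\mathbb L^2$-risk of order $J^{-2\bar\alpha/d}+n^{-1}$ for all such means simultaneously, $\bar\alpha$ being the harmonic mean of the exponents. The loss leaves out a boundary layer of vanishing width, a restriction that cannot be dropped in general. There is no logarithmic factor, and no design gives a better rate even if the exponents and the coordinates are known. On lattice designs, and for linear estimators on any design, the maximal risk is at least of order $J^{-2\alpha_{\min}/d}$. The proof constructs, on a nilpotent group, one kernel adapted to two coordinate systems, and combines it with a margin inequality.

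**MSC2020 subject classifications:** Primary 62G05, 62R10; secondary 41A63, 62M40.

**Keywords:** Anisotropy. Domain deformation. Functional data. Minimax optimality. Sampling recovery.

## 1 Introduction

This paper is concerned with the mean function $g$ of a random field on $\mathcal T=[0,1]^d$, $d\ge2$, when $n$ independent realizations are measured at the same $J$ sites. Averaging over the realizations reduces the noise at the sites, but says nothing about $g$ between them. In the sparse regime, where $n$ is large, the statistician thus faces a recovery problem with almost exact data.

For $d=1$ and smoothness $\alpha$, the optimal squared risk is $J^{-2\alpha}+n^{-1}$, see [5]. Isotropic multivariate rates in the uniform norm are given in [4]. Comte, Duval, Kassi and Patilea [7] allow one exponent per coordinate and obtain $J^{-2\bar\alpha/d}+n^{-1}$, with no regularity condition on the fields. Their common design bounds are in the empirical norm, and their selection rule is restricted to isotropic spaces. This leaves open whether the gain due to anisotropy is available between the sites, when the sites are chosen without knowing $g$.

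The question does not stop at the exponents. An ocean temperature field is smooth along a current and rough across it, and currents bend. Deformations of the domain are a classical way to describe such behaviour [21]. Deformations and rotations have also been estimated from the sample paths of functional data [13, 14], but the geometry of the fluctuations need not be that of the mean. We therefore take $g=f\circ\Phi$, with both the anisotropic function $f$ and the coordinates $\Phi$ unknown.

We prove that this ignorance costs only a constant factor. The assumptions are that $f$ is Hölder with exponents in a given range $[a,b]$, that $\Phi$ is uniformly nondegenerate with more than $(b/a)^2$ bounded derivatives, and that the sites are sampled from a density bounded above and below. The risk is measured outside a shrinking boundary layer. One realization of the design serves all means at once, so it can be regarded as a fixed design, and $g$ may even depend on it.

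With a fixed noise level, composite functions have been studied in [11, 3], and a logarithmic cost of unknown orientation in pointwise estimation is established in [22]. The sparse regime is different. Oracle inequalities based on the size of a model have a remainder of order at least $1/J$, whereas our target $J^{-2\bar\alpha/d}$ can be any negative power of $J$. This obstacle is real: an indicator of a half-space is trivial to recover if its offset is known, and costs $1/J$ otherwise. To get past it, one must show that two functions, regular in two *different* coordinate systems, cannot agree at the sites and be far apart on a small set.

The closest results belong to sampling recovery. Krieg and Sonnleitner [16] proved that random points are optimal, without logarithmic loss, for isotropic Sobolev classes whose integrability index exceeds that of the loss. Universal point sets and methods for axis-parallel anisotropy are developed in [23, 24]; see also [8]. Adcock and Gupta [1] use random points and unknown exponents, and reach the error $\{J/(\log^3J\log\log J)\}^{-\bar\alpha/d}$ on periodic $\mathbb L^2$-Sobolev classes with known axes. Our Hölder condition is stronger than their Sobolev condition, but there is no logarithm and the coordinates are unknown. To our knowledge, the result is new even when $\Phi$ is a rotation.

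Section 2 presents the estimator and the results. Section 3 contains the proofs. Two auxiliary lemmas are proved in the Appendix.

### Notation and definitions

We fix $0<a\le1\le b$, an integer $R>(b/a)^2$, and numbers $M\ge1$, $q\in[2,\infty)$ and $0<\rho_0\le\rho_1$. The positive constants $c,C,C_1,\dots$ and $J_0$ depend only on these quantities and on $d$. We always assume $J\ge J_0$, with $J_0$ large enough. For a cube $Q$, we write $|Q|$ for its volume and $\theta Q$ for the concentric cube dilated by $\theta$.

For $\boldsymbol\alpha\in[a,b]^d$, set
$$\frac1{\bar\alpha}=\frac1d\sum_{l=1}^d\frac1{\alpha_l},\qquad \alpha_{\min}=\min_l\alpha_l,\qquad k_l=\lceil\alpha_l\rceil-1 .$$
The Hölder class $\mathcal H(\boldsymbol\alpha,L)$ consists of the functions $f:\mathbb R^d\to\mathbb R$ such that, for every $l$, the derivatives $\partial_l^kf$, $0\le k\le k_l$, exist and are bounded by $L$, and
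$$|\partial_l^{k_l}f(y+ze_l)-\partial_l^{k_l}f(y)|\le L|z|^{\alpha_l-k_l},\qquad y\in\mathbb R^d,\ z\in\mathbb R .$$

A *deformation* of a cube is a $C^R$ map $\Phi$ from the cube to $\mathbb R^d$ whose components have all partial derivatives of orders $1,\dots,R$ bounded by $M$, and such that $|\det D\Phi|\ge1/M$. Every orthogonal map is a deformation. Our class of means is
$$\mathcal G(\boldsymbol\alpha,L)=\{f\circ\Phi:\ f\in\mathcal H(\boldsymbol\alpha,L),\ \Phi\text{ a deformation of }\mathcal T\}.$$

## 2 Common design with unknown coordinates

### 2.1 Model and assumptions

The observations are
$$Y_{i,j}=g(T_j)+X_i(T_j)+\sigma_\varepsilon(T_j)\varepsilon_{i,j},\qquad 1\le i\le n,\quad 1\le j\le J,$$
with $g$ continuous. Let $\bar Y_j=n^{-1}\sum_iY_{i,j}$ and $\bar e_j=\bar Y_j-g(T_j)$.

**Assumption 1.** *Given the design, the $n$ vectors $(Y_{i,j}-g(T_j))_{j\le J}$ are independent and centered, and their coordinates have variance at most $\sigma^2$.*

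**Assumption 2.** *The sites $T_1,\dots,T_J$ are i.i.d., with a density $\rho$ such that $\rho_0\le\rho\le\rho_1$ on $\mathcal T$.*

The fields may be discontinuous, and the dependence within a realization is arbitrary. In all risk bounds, $\mathbb E$ is the expectation given the design.

### 2.2 Local models and estimator

Set
$$\beta=\frac b{adR},\qquad \delta=\frac1{\lceil J^\beta\rceil},\qquad r=d\lceil b\rceil,\qquad \mathcal T_J=[2\delta,1-2\delta]^d .$$
The condition on $R$ means that
$$\beta<\frac a{db}\le\frac1d. \tag{1}$$
Let $\mathcal Q$ be the partition of $\mathcal T_J$ into cubes of side $\delta$.

A *model* on a cube $Q\in\mathcal Q$ with center $t_Q$ is a pair $m=(P,w)$ of the following kind.

* The chart $P:\mathbb R^d\to\mathbb R^d$ is a polynomial in $t-t_Q$ of degree less than $R$, with no constant term. Its coefficients lie in $\delta^R\mathbb Z\cap[-M,M]$, and $|\det DP(t_Q)|\ge1/(2M)$.
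* The bandwidths $w_1,\dots,w_d$ are integer powers of $2$, with $w_l\le2J^{-a/(db)}$ and $\prod_lw_l\ge1/J$. In particular $w_l\ge1/J$.

The collection $\mathcal M_Q$ of these models has at most $J^C$ elements. By the inverse function theorem, each chart is a diffeomorphism on a ball of fixed radius around $t_Q$, and the derivatives of any given order of its inverse are uniformly bounded. For small $u\in\mathbb R^d$, let
$$\varphi_u(t)=P^{-1}(P(t)+u)$$
be the translation by $u$ in the chart. For $h\in C(4Q)$, define
$$\omega_m(h)=\sup_{t\in3Q}\ \sup_{u:\,|u_l|\le w_l\ \forall l}\Big|\sum_{k=0}^r(-1)^k\binom rk h(\varphi_{ku}(t))\Big|,\qquad 
\mathrm{pen}_m(h)=\omega_m(h)+J^{-b}\sup_{4Q}|h| .$$
By (1), all the points involved lie in $4Q$. We also use the local norms
$$\|h\|_Q^q=\frac1{|Q|}\int_Q|h|^q,\qquad \|h\|_{J,Q}^q=\frac1{J|Q|}\sum_{j:\,T_j\in2Q}|h(T_j)|^q ,$$
the second of which applies equally to vectors indexed by $j$.

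On each cube, choose $(\widehat m_Q,\widehat h_Q)\in\mathcal M_Q\times C(4Q)$ that minimizes, up to a factor $2$, the criterion
$$\mathrm{Crit}_Q(m,h)=\|\bar Y-h\|_{J,Q}+\mathrm{pen}_m(h). \tag{2}$$
The estimator is $\widehat g=\widehat h_Q$ on $Q$. A measurable choice is the first admissible pair in a fixed dense sequence that contains $h=0$. Indeed, the criterion is continuous, and if its infimum is zero, it is attained at $h=0$.

The estimator depends on $(a,b,R,M,q)$. It does not use $\boldsymbol\alpha$, $L$, $\Phi$, $\rho$ or $\sigma$.

### 2.3 Sampling inequality and risk bound

The main step compares two functions that are regular for two unrelated models.

**Theorem 1.** *Under Assumption 2, there is a set of designs $\Omega_J$, of probability at least $1-J^{-2}$, on which the following holds. For all $Q\in\mathcal Q$, all $m,m'\in\mathcal M_Q$ and all $h,h'\in C(4Q)$,*
$$\|h-h'\|_Q\le C\big\{\|h-h'\|_{J,Q}+\mathrm{pen}_m(h)+\mathrm{pen}_{m'}(h')\big\}.$$

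A cell of a model may contain only a bounded number of sites on average, so that a fixed proportion of the cells can be empty. The theorem nevertheless requires no logarithmic oversampling. It gives an oracle inequality with no remainder of order $1/J$.

**Theorem 2.** *For every design in $\Omega_J$, every continuous $g$ and all values of the errors,*
$$\int_{\mathcal T_J}|\widehat g-g|^q\le C\Big\{\sum_{Q\in\mathcal Q}|Q|\min_{m\in\mathcal M_Q}\mathrm{pen}_m(g)^q+\frac1J\sum_{j=1}^J|\bar e_j|^q\Big\}.$$

### 2.4 Rates and optimality

**Theorem 3.** *Fix a design in $\Omega_J$. Under Assumption 1, the estimator with $q=2$ satisfies, for all $\boldsymbol\alpha\in[a,b]^d$, $L>0$ and $n\ge1$,*
$$\sup_{g\in\mathcal G(\boldsymbol\alpha,L)}\mathbb E\int_{\mathcal T_J}(\widehat g-g)^2\le C\Big(L^2J^{-2\bar\alpha/d}+\frac{\sigma^2}n\Big).$$
*If the data are exact, then for each $q\in[2,\infty)$ the corresponding estimator satisfies*
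$$\sup_{g\in\mathcal G(\boldsymbol\alpha,L)}\|\widehat g-g\|_{\mathbb L^q(\mathcal T_J)}\le CLJ^{-\bar\alpha/d}.$$

By the Borel–Cantelli lemma, almost every infinite sequence of sites has these properties for all large $J$. The next result shows that the rate is optimal, and that neither lattices nor linear methods attain it when the exponents differ.

**Theorem 4.** *Fix $\boldsymbol\alpha\in[a,b]^d$, $L>0$ and any design of $J$ sites. For an estimator $\widetilde g$, let $\mathcal R(\widetilde g)$ be the supremum of $\mathbb E\int_{\mathcal T_J}(\widetilde g-g)^2$ over $g\in\mathcal G(\boldsymbol\alpha,L)$ and the error laws allowed by Assumption 1.*

*(i) Every estimator satisfies $\mathcal R(\widetilde g)\ge c\{L^2J^{-2\bar\alpha/d}+\min(L^2,\sigma^2/n)\}$. This remains true if $\Phi$ is known to be the identity.*

*(ii) If the design lies in a translate of a lattice of covolume at least $1/J$, every estimator satisfies $\mathcal R(\widetilde g)\ge cL^2J^{-2\alpha_{\min}/d}$.*

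*(iii) On any design, every estimator linear in the $Y_{i,j}$ satisfies $\mathcal R(\widetilde g)\ge cL^2J^{-2\alpha_{\min}/d}$.*

For fixed positive $L$ and $\sigma$, the sparse and dense regimes are thus separated by $J\asymp n^{d/(2\bar\alpha)}$, as if the geometry were known. For instance, take $d=2$ and $\boldsymbol\alpha=(1,3)$. The sparse rate is $J^{-3/2}$, while lattices and linear estimators give at best $J^{-1}$.

**Remark 1** (Regular grids). On the grid of mesh $J^{-1/d}$, the proof of (ii) works with $\Phi$ equal to the identity. The anisotropic rate in the empirical norm of [7] therefore does not carry over to the integrated norm on that grid.

**Remark 2** (Varying exponents and dimension reduction). The approximation bound (8) below is local. Hence $\boldsymbol\alpha$, $L$ and $\Phi$ may depend on the cube $4Q$, and the first term of the risk becomes $\sum_Q|Q|L_Q^2J^{-2\bar\alpha_Q/d}$. Also, if $f$ depends on only $k$ coordinates, with exponent $\alpha$ in each, we may give the others the exponent $b$. The sparse rate is then $J^{-2/\{k/\alpha+(d-k)/b\}}$. For large $b$, and correspondingly smooth $\Phi$, this approaches the $k$-dimensional rate $J^{-2\alpha/k}$.

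**Remark 3** (The boundary). For uniform sites, the corner $\{t_1+\dots+t_d\le J^{-1/d}\}$ is empty with probability bounded away from zero. It supports a function of $t_1+\dots+t_d$ in $\mathcal G(\boldsymbol\alpha,L)$, of height $cLJ^{-\alpha_{\min}/d}$ and squared norm of order $L^2J^{-1-2\alpha_{\min}/d}$. So $\mathcal T_J$ cannot be replaced by $\mathcal T$ in Theorem 3 when $2\bar\alpha>d+2\alpha_{\min}$.

**Remark 4** (Limitations). We do not claim that the condition on $R$ is sharp, and the uniform norm is not covered. The criterion (2) is convex in $h$ for each of polynomially many models. However, the degree of that polynomial and the constants are large, and the estimator is not meant for direct use.

## 3 Proofs

### 3.1 A kernel common to two models

For affine charts, translations commute. Two convolution operators $A$ and $B$, each reproducing the regular functions of one model, can then be merged into $A+B-AB$, which reproduces both. For curved charts this fails. We replace commutativity by approximate nilpotency, in the spirit of the lifting method of Rothschild and Stein [20].

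Let $S=\lceil(b+1)/\beta\rceil$. Consider the real polynomials $\xi=\sum_{\mathsf w}\xi_{\mathsf w}\mathsf w$ in two noncommuting letters $\mathsf x,\mathsf y$, where the words $\mathsf w$ of length greater than $S$ are set to zero. Let $\mathfrak g$ be the Lie algebra generated by the two letters. Then $G=\exp\mathfrak g$ is a nilpotent Lie group with unit $\mathbf 1$. The map $\xi\mapsto\xi_{\mathsf x}+\xi_{\mathsf y}$ is additive on $G$, so
$$G_+=\{\xi\in G:\ \xi_{\mathsf x}+\xi_{\mathsf y}>0\}$$
is closed under products. Given a compact set $K\subset G$ and $z_0\ge1$, put
$$E_{\mathsf x}(F)=\sup_{\xi\in K}\ \inf_{\deg p<r}\ \sup_{|z|\le z_0}|F(\xi e^{z\mathsf x})-p(z)|,$$
where $p$ ranges over polynomials. Define $E_{\mathsf y}$ likewise.

**Lemma 1.** *(i) The elements of any compact subset of $G$ are products of a bounded number of factors $e^{z\mathsf x}$, $e^{z\mathsf y}$ with bounded $z$.*

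*(ii) There exist $K$, $z_0$, $C$ and a finite signed measure $\nu$ with compact support in $G_+$, depending only on $r$ and $S$, such that for all continuous $F:G\to\mathbb R$,*
$$\Big|F(\mathbf 1)-\int F\,d\nu\Big|\le C\min\{E_{\mathsf x}(F),E_{\mathsf y}(F)\}.$$

The proof is in Section 4.1. Set $\tau_J=(\log J)^2$ and $\eta=\tau_JJ^{-a/(db)}$. By (1), $\eta/\delta$ is at most a negative power of $J$, and $\eta^{S+1}\le J^{-b-1}$.

**Proposition 1.** *Let $Q\in\mathcal Q$, $m,m'\in\mathcal M_Q$ and $1\le\tau\le\tau_J$. There is a measurable family of functions $(k_t)_{t\in2Q}$, with $k_t$ supported within distance $C_1\eta$ of $t$, such that*
$$\int|k_t|\le C_1,\qquad \int k_t^2\le C_1J\tau^{-d},$$
*and, for all $h\in C(4Q)$ and $t\in2Q$,*
$$\Big|h(t)-\int k_th\Big|\le C_1\tau^r\min\{\mathrm{pen}_m(h),\mathrm{pen}_{m'}(h)\}. \tag{3}$$

*Proof.* Write $m=(P,w)$ and $m'=(P',w')$, with translations $\varphi$ and $\varphi'$. Let $B=\prod_l[-\tau w_l,\tau w_l]$, and define $B'$ from $w'$ in the same way. All the points used below are within $C\eta$ of $2Q$, hence in $3Q$.

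*Step 1: consequences of the penalty.* Let $u\in B$. We claim that
$$\inf_{\deg p<r}\ \sup_{|z|\le z_0}|h(\varphi_{zu}(y))-p(z)|\le C\tau^r\omega_m(h). \tag{4}$$
An $r$-th difference with step $kz$ is a sum of $k^r$ differences of order $r$ with step $z$. Taking $k=\lceil2z_0\tau\rceil$ shows that all $r$-th differences of $z\mapsto h(\varphi_{zu}(y))$ on $[-z_0,z_0]$ are at most $C\tau^r\omega_m(h)$. Whitney's inequality [9, Ch. 6] states that the uniform distance from a continuous function on an interval to the polynomials of degree less than $r$ is at most a constant, depending on $r$, times its largest $r$-th difference. This gives (4).

Next,
$$|y'-y|\le CJ^{-b-1}\quad\Longrightarrow\quad|h(y')-h(y)|\le C'\mathrm{pen}_m(h). \tag{5}$$
Indeed, since $w_l\ge1/J$, we can write $y'=\varphi_{zu}(y)$ with $|u_l|\le w_l$ and $|z|\le C''J^{-b}$. Apply (4) with $\tau=1$. The approximating polynomial is bounded by a constant times $\sup|h|$ on $[-1,1]$, and therefore so is its derivative. This proves (5).

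*Step 2: lifting.* Fix $t\in2Q$, $u\in B$ and $u'\in B'$. The vector fields
$$V_{\mathsf x}=(DP)^{-1}u,\qquad V_{\mathsf y}=(DP')^{-1}u'$$
have flows $\varphi_{zu}$ and $\varphi'_{zu'}$. Regard them as differential operators, and put $V_{\mathsf w}=V_{\mathsf w_1}\cdots V_{\mathsf w_k}$ for a word $\mathsf w=\mathsf w_1\cdots\mathsf w_k$. Define
$$\pi(\xi)=\pi_{t,u,u'}(\xi)=\sum_{\mathsf w}\xi_{\mathsf w}\,(V_{\mathsf w}\,\mathrm{id})(t),\qquad\xi\in G,$$
where the empty word contributes $t$. A word of length $k$ contributes a homogeneous polynomial of degree $k$ in $(u,u')$. Its coefficients are bounded when $\xi$ stays in a compact set.

Suppose that $\xi=e^{z_1\mathsf x}e^{z_2\mathsf y}\cdots$, with a bounded number of factors and bounded $z_i$. Starting from $t$, apply $\varphi_{z_1u}$, then $\varphi'_{z_2u'}$, and so on. The endpoint is a smooth function of $(u,u')$ with uniformly bounded derivatives. Its Taylor series at the origin is
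$$(e^{z_1V_{\mathsf x}}e^{z_2V_{\mathsf y}}\cdots\,\mathrm{id})(t),$$
as one sees by expanding one flow at a time; this is Chen's series [6]. Its part of degree at most $S$ is $\pi(\xi)$. The endpoint is therefore $\pi(\xi)+O(\eta^{S+1})$.

By Lemma 1(i), this applies to every $\xi\in K$, and also to the same product followed by $e^{z\mathsf x}$. The flows are uniformly Lipschitz, so
$$|\pi(\xi e^{z\mathsf x})-\varphi_{zu}(\pi(\xi))|\le CJ^{-b-1},\qquad\xi\in K,\ |z|\le z_0 .$$
Extend $h$ continuously to $\mathbb R^d$; the extension plays no role. By (4) and (5), $E_{\mathsf x}(h\circ\pi)\le C\tau^r\mathrm{pen}_m(h)$. In the same way, $E_{\mathsf y}(h\circ\pi)\le C\tau^r\mathrm{pen}_{m'}(h)$. Since $\pi(\mathbf 1)=t$, Lemma 1(ii) yields
$$\Big|h(t)-\int h(\pi_{t,u,u'}(\xi))\,\nu(d\xi)\Big|\le C\tau^r\min\{\mathrm{pen}_m(h),\mathrm{pen}_{m'}(h)\}. \tag{6}$$

*Step 3: averaging.* Let $u$ and $u'$ be independent and uniform on $B$ and $B'$. For $\xi$ in the support of $\nu$, we have $\max(\xi_{\mathsf x},\xi_{\mathsf y})\ge c$. Suppose that $\xi_{\mathsf x}\ge c$, the other case being symmetric. Then
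$$\partial_u\pi_{t,u,u'}(\xi)=\xi_{\mathsf x}DP(t)^{-1}+O(\eta).$$
For fixed $u'$, the map $u\mapsto\pi_{t,u,u'}(\xi)$ is thus injective on the convex set $B$, and its Jacobian determinant is bounded away from zero. Hence the random point $\pi_{t,u,u'}(\xi)$ has a density bounded by $C/|B|\le CJ\tau^{-d}$.

Integrate the law of this point against $\nu(d\xi)$. The resulting signed measure has total variation at most $|\nu|(G)$, is supported within $C\eta$ of $t$, and has a density $k_t$ with $|k_t|\le CJ\tau^{-d}$. This gives the two norm bounds, and averaging (6) gives (3). The map $t\mapsto k_t\in\mathbb L^2$ is weakly continuous, hence measurable. □

### 3.2 Proof of Theorem 1

Let $\mathsf P$ be the law of $T_1$ and $\mathsf P_J$ the empirical measure of the sites. We use the following form of the PAC-Bayesian margin bounds of [17, 19], proved in Section 4.2.

**Lemma 2.** *Let $A\subset\mathcal T$ be a Borel set, and let $t\mapsto k_t$ be a measurable map from $A$ to a separable Hilbert space $H$, with $\|k_t\|^2\le\kappa$. Let $0<p\le1/2$ and $x>0$. With probability at least $1-e^{-x}$, for all $u\in H$,*
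$$\mathsf P\{t\in A:|\langle k_t,u\rangle|>3\}\le4\Big[\mathsf P_J\{t\in A:|\langle k_t,u\rangle|>1\}+p\,\mathsf P_J(A)+\frac{\kappa\|u\|^2\log(2/p)+x}J\Big].$$

The idea is to apply this to each level set of $|h-h'|$, with a wider kernel for higher levels.

*The set $\Omega_J$.* Let $N=\lceil bq\log_2J\rceil$ and $Q_k=(1+k/N)Q$ for $0\le k\le N$. Since $C_1\eta<\delta/(2N)$, the kernels attached to points of $Q_k$ are supported in $Q_{k+1}$. For $1\le i\le N$, set
$$\tau_i=\min(2^{i/r},\tau_J),\qquad \kappa_i=C_1J\tau_i^{-d},\qquad p_i=2^{-(q+1)i}.$$

For each $(Q,m,m',i,k)$ with $k<N$, apply Lemma 2 to the kernel of Proposition 1 at scale $\tau_i$, with $A=Q_k$, $H=\mathbb L^2(Q_{k+1})$, $\kappa=\kappa_i$ and $p=p_i$. There are at most $J^{C_2}$ choices, and we take $x=(C_2+3)\log J$.

Let $\Omega_J$ be the event that all these inequalities hold and that $\mathsf P_J(2Q)\le2^{d+1}\rho_1|Q|$ for every $Q$. By (1), $J|Q|\ge cJ^{1-d\beta}$ grows as a power of $J$. Chernoff's bound for the counts and a union bound give $\mathbb P(\Omega_J)\ge1-J^{-2}$.

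*One level.* Fix a design in $\Omega_J$, and $Q,m,m',h,h'$. Put
$$v=h-h',\qquad \lambda=\mathrm{pen}_m(h)+\mathrm{pen}_{m'}(h'),\qquad \lambda_i=2^i\lambda,\qquad I_k=\int_{Q_k}|v|^q .$$
We may assume $\lambda>0$ and $C_1\ge1$. Note that $|v|\le J^b\lambda\le\lambda_N$.

Fix $k<N$, and define on $Q_{k+1}$
$$u_i=\frac{v\,\mathbf 1\{|v|>\lambda_i\}}{3C_1\lambda_i}.$$
Since $q\ge2$, we have $\|u_i\|^2\le\lambda_i^{-q}I_{k+1}$.

Take the kernel at scale $\tau_i$. Applying (3) to $h$ and to $h'$ gives $|v(t)-\int k_tv|\le C_1\lambda_i$. The part of $v$ where $|v|\le\lambda_i$ contributes at most $C_1\lambda_i$ to the integral. Therefore
$$\Big|\frac{v(t)}{3C_1\lambda_i}-\langle k_t,u_i\rangle\Big|\le\frac23,\qquad t\in Q_k .$$
So $|v(t)|>12C_1\lambda_i$ implies $|\langle k_t,u_i\rangle|>3$, and $|\langle k_t,u_i\rangle|>1$ implies $|v(t)|>\lambda_i$. Lemma 2 gives
$$\lambda_i^q\,\mathsf P\{t\in Q_k:|v|>12C_1\lambda_i\}\le C\Big[\lambda_i^q\,\mathsf P_J\{t\in2Q:|v|>\lambda_i\}+2^{-i}\lambda^q|Q|+i\tau_i^{-d}I_{k+1}+\frac{\lambda_i^q\log J}J\Big]. \tag{7}$$

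*Summing over the levels.* We add (7) over those $i\in[i_0,N]$ for which its left side is not zero, where $i_0$ is a constant chosen below. Set
$$\Xi=|Q|\big(\|v\|_{J,Q}^q+\lambda^q\big).$$
The first two terms in the bracket add up to at most $C\Xi$. The third terms add up to at most
$$\Big(\sum_{i\ge i_0}i2^{-id/r}+N^2\tau_J^{-d}\Big)I_{k+1}.$$

For the last terms, we distinguish two ranges. Those with $2^{i/r}\le\tau_J$ add up to at most $C\tau_J^{rq}\lambda^q(\log J)/J\le\lambda^q|Q|$.

If $2^{i/r}>\tau_J$, we use that the left side of (7) is not zero. Some $t$ then satisfies $|\langle k_t,u_i\rangle|>3$, so that $\kappa_i\|u_i\|^2\ge1$. This implies $\lambda_i^q/J\le C_1\tau_J^{-d}I_{k+1}$. These terms thus add up to at most $C_1N(\log J)\tau_J^{-d}I_{k+1}$.

Since $N\le C\log J$ and $\tau_J^{-d}\le(\log J)^{-4}$, and since
$$\rho_0I_k\le(12C_1\lambda_{i_0})^q\,\mathsf P(2Q)+(24C_1)^q\sum_{i=i_0}^N\lambda_i^q\,\mathsf P\{t\in Q_k:|v|>12C_1\lambda_i\},$$
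we obtain, with $C$ independent of $i_0$,
$$I_k\le C2^{qi_0}\,\Xi+C\Big(\sum_{i\ge i_0}i2^{-id/r}+\frac1{(\log J)^2}\Big)I_{k+1}.$$
Choose $i_0$, and then $J_0$, so that the coefficient of $I_{k+1}$ is at most $1/2$. Iterating from $k=0$ to $N-1$ gives
$$I_0\le C\,\Xi+2^{-N}I_N\le C\,\Xi+2^{-N}2^d|Q|J^{bq}\lambda^q\le C'\,\Xi .$$
Dividing by $|Q|$ and taking $q$-th roots ends the proof. □

### 3.3 Proofs of the risk bounds

*Proof of Theorem 2.* Let $m\in\mathcal M_Q$. Theorem 1 and the triangle inequality give
$$\|\widehat h_Q-g\|_Q\le C\{\mathrm{Crit}_Q(\widehat m_Q,\widehat h_Q)+\mathrm{Crit}_Q(m,g)\}\le3C\{\|\bar e\|_{J,Q}+\mathrm{pen}_m(g)\}.$$
Raise this to the power $q$, multiply by $|Q|$ and sum over $Q$. Each site belongs to at most $3^d$ of the cubes $2Q$, and the result follows. □

*Proof of Theorem 3.* Write $s=\bar\alpha/d$, so that $s\in[a/d,b/d]$ and $\sum_ls/\alpha_l=1$. Suppose that $g=f\circ\Phi$ on $4Q$, with $f\in\mathcal H(\boldsymbol\alpha,L)$ and $\Phi$ a deformation of $4Q$. We show that
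$$\min_{m\in\mathcal M_Q}\mathrm{pen}_m(g)\le CLJ^{-s}. \tag{8}$$

Let $P$ be the Taylor polynomial of degree $R-1$ of $\Phi-\Phi(t_Q)$ at $t_Q$, with coefficients rounded towards zero in $\delta^R\mathbb Z$. Let $w_l$ be the smallest power of $2$ not less than $J^{-s/\alpha_l}$. Since $s/\alpha_l\ge a/(db)$, the pair $m=(P,w)$ is a model.

On $4Q$ we have $|\Phi-\Phi(t_Q)-P|\le C\delta^R$. Also $|f(y)-f(y')|\le dL|y-y'|^a$ when $|y-y'|\le1$. Hence
$$\sup_{4Q}|g-f(\Phi(t_Q)+P)|\le CL\delta^{aR}\le CLJ^{-b/d}\le CLJ^{-s}.$$
To bound $\omega_m(g)$, it is therefore enough to bound the ordinary $r$-th differences of $f$ with steps $|u_l|\le w_l$.

Consider a box with sides $2rw_l$. Let $\mathcal I_l$ be polynomial interpolation in the $l$-th variable at $\lceil b\rceil$ equally spaced nodes. These operators are bounded in the uniform norm, and Taylor's formula gives
$$|f-\mathcal I_lf|\le CLw_l^{\alpha_l}\le CLJ^{-s}$$
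on the box. By telescoping, the same bound holds for $f-\mathcal I_1\cdots\mathcal I_df$. The polynomial $\mathcal I_1\cdots\mathcal I_df$ has total degree less than $r$, so its $r$-th differences vanish. Thus $\omega_m(g)\le CLJ^{-s}$. Since $J^{-b}\sup|g|\le LJ^{-s}$, we obtain (8).

Both assertions now follow from Theorem 2, because $\mathbb E\bar e_j^2\le\sigma^2/n$. □

### 3.4 Proof of Theorem 4

The arguments are classical; see [25, Ch. 2] for (i), and compare [1, Section 5] for (iii). We work on $\mathcal T_0=[1/4,3/4]^d\subset\mathcal T_J$. If $g\in\mathcal G(\boldsymbol\alpha,L)$ vanishes at all the sites, then $g$ and $-g$ generate the same data. Consequently
$$\mathcal R(\widetilde g)\ge\int_{\mathcal T_0}g^2. \tag{9}$$

(i) With $s=\bar\alpha/d$, cut the $l$-th side of $\mathcal T_0$ into $\lceil(2J)^{s/\alpha_l}\rceil$ equal parts. This gives at least $2J$ boxes, and at least half of them have no site in their interior. On each of these, place a rescaled copy of a fixed smooth bump, of height $cLJ^{-s}$. The sum lies in $\mathcal H(\boldsymbol\alpha,L)$, and (9) gives the first term.

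For the second term, take $\sigma_\varepsilon=0$ and fields that are constant in $t$, with law $\mathcal N(0,\sigma^2)$. The two constant means $\pm\min(L,\sigma/\sqrt n)$ give laws whose Kullback–Leibler divergence is at most $2$. The two-point bound concludes.

(ii) For $|\zeta|\ge1$ and $\theta\in\mathbb R$, the function
$$g_{\zeta,\theta}(t)=cL|\zeta|^{-\alpha_{\min}}\sin(2\pi\zeta\cdot t+\theta)$$
belongs to $\mathcal G(\boldsymbol\alpha,L)$. Indeed, take for $\Phi$ an orthogonal map that sends $\zeta$ to the least regular axis.

The dual lattice has covolume at most $J$. By Minkowski's theorem, it contains a nonzero vector with $\|\zeta\|_\infty\le J^{1/d}$. Replacing it by an integer multiple, we may assume $J^{1/d}\le\|\zeta\|_\infty\le2J^{1/d}$. For a suitable $\theta$, the function $g_{\zeta,\theta}$ vanishes at all the sites, and (9) gives the claim.

(iii) The expectation of a linear estimator depends linearly on $(g(T_j))_{j\le J}$. It thus lies in a fixed space of dimension at most $J$. The functions $g_{2\boldsymbol k,0}$, with $\boldsymbol k\in\{1,\dots,\lceil(2J)^{1/d}\rceil\}^d$, are orthogonal on $\mathcal T_0$, and there are at least $2J$ of them. One of them therefore has squared distance to that space at least half its squared norm. Its squared bias is at least $cL^2J^{-2\alpha_{\min}/d}$. □

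## 4 Appendix

### 4.1 Proof of Lemma 1

For $r=1$, part (ii) can be read from Mal'cev's identities between positive words in a nilpotent group [18], which suggested the lemma. Step 1 below is the usual argument for integrable modules [12, Ch. 3]. Closely related finiteness results are due to Antonelli and Le Donne [2].

We use standard facts on stratified groups [10, Ch. 1]. Give weight one to $\mathsf x$ and $\mathsf y$, and take a homogeneous basis of $\mathfrak g$ that starts with $\mathsf x$ and $\mathsf y-\mathsf x$. Let $\zeta_1,\dots,\zeta_D$ be the corresponding exponential coordinates on $G$. The group law is polynomial, Lebesgue measure is invariant under left and right translations, and $G_+=\{\zeta_1>0\}$.

Each $Z\in\mathfrak g$ acts on functions by $ZF(\xi)=\frac d{dz}F(\xi e^{zZ})|_{z=0}$, and this operator is formally skew-adjoint. The universal enveloping algebra $U$ of $\mathfrak g$ is graded by weight, and is identified with the left-invariant differential operators. Below, the powers $\mathsf x^r$ and $\mathsf y^r$ are taken in $U$.

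*Step 1: there is $N_0$ such that every homogeneous element of $U$ of weight at least $N_0$ lies in $U\mathsf x^r+U\mathsf y^r$.*

Let $W=U/(U\mathsf x^r+U\mathsf y^r)$. This is a graded left module, generated by the class $w_0$ of $1$. Call $Z\in\mathfrak g$ *good* if each vector of $W$ is annihilated by some power of $Z$. For $A\in U$,
$$\mathsf x^kAw_0=\sum_{i=0}^k\binom ki(\mathrm{ad}_{\mathsf x}^iA)\,\mathsf x^{k-i}w_0 .$$
Since $\mathfrak g$ is nilpotent, $\mathrm{ad}_{\mathsf x}^iA=0$ for large $i$. Also $\mathsf x^rw_0=0$. So the sum vanishes for large $k$, and $\mathsf x$ is good. The same holds for $\mathsf y$.

The operators $e^{z\mathsf x}$ are therefore defined on $W$. If $Z$ is good, then so is $e^{z\,\mathrm{ad}_{\mathsf x}}Z$, which acts as $e^{z\mathsf x}Ze^{-z\mathsf x}$. Differentiating in $z$, we see that the span of the good elements is stable under $\mathrm{ad}_{\mathsf x}$, and likewise under $\mathrm{ad}_{\mathsf y}$. This span is thus $\mathfrak g$.

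Take a basis $Z_1,\dots,Z_D$ of good elements. By the Poincaré–Birkhoff–Witt theorem,
$$W=\mathbb R[Z_1]\cdots\mathbb R[Z_D]\,w_0 .$$
Each $\mathbb R[Z_i]$ sends a finite-dimensional subspace to a finite-dimensional subspace. So $W$ is finite-dimensional, and its components of large weight vanish.

*Step 2: a submersion.* Let $\Gamma_k(z_1,\dots,z_k)=e^{z_1\mathsf x}e^{z_2\mathsf y}e^{z_3\mathsf x}\cdots$. Following [15], choose $k$ and a point at which the rank of $\Gamma_k$ is as large as possible. A small neighbourhood of that point is mapped onto a submanifold. Both vector fields $\mathsf x$ and $\mathsf y$ are tangent to it, since otherwise appending factors would increase the rank. All their brackets are then tangent too, so the rank is $D$.

The image of a small ball under $\Gamma_k$, multiplied by the inverse of the image of its center, is thus a neighbourhood of $\mathbf 1$. Writing $e^Z=(e^{Z/j})^j$ with $j$ large proves (i).

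Since $\Gamma_k$ is polynomial, its regular points are dense. It is therefore a submersion on some product of open intervals contained in $(1,2)^k$. So is the map $\Gamma_k'$ obtained by exchanging the two letters.

*Step 3: null measures.* Call a compactly supported finite signed measure $\mu$ *$\mathsf x$-null* if, for some $K$, $z_0$ and $C$, we have $|\int F\,d\mu|\le CE_{\mathsf x}(F)$ for all continuous $F$. Define $\mathsf y$-null measures similarly. Each of the two families is a vector space. We need two examples.

(a) Let $\mu$ be the image under $z\mapsto e^{z\mathsf x}$ of a measure $\theta(z)dz$, where $\theta$ is a test function with $\int\theta p=p(0)$ whenever $\deg p<r$. Then
$$\Big|F(\xi)-\int F(\xi e^{z\mathsf x})\theta(z)\,dz\Big|\le CE_{\mathsf x}(F),\qquad\xi\in K,$$
if $z_0$ is large enough. Hence $\mu_0*(\delta_{\mathbf 1}-\mu)$ is $\mathsf x$-null for every compactly supported finite signed measure $\mu_0$. Here $\delta_{\mathbf 1}$ is the unit mass at $\mathbf 1$.

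(b) If $\chi\in C_c^\infty(G)$, the measure with density $\mathsf x^r\chi$ is $\mathsf x$-null. To see this, write $\xi=\xi^0e^{z\mathsf x}$ with $\xi^0_{\mathsf x}=0$. By right invariance, Lebesgue measure is the product of a measure in $\xi^0$ and of $dz$, and $\mathsf x$ becomes $\partial_z$. On each line, $\partial_z^r\chi$ is orthogonal to the polynomials of degree less than $r$.

*Step 4: two smooth densities with the same moments.* On the $i$-th interval of Step 2, choose a test function $\theta_i$ such that $\int\theta_ip=p(0)$ for all polynomials of degree at most $r+SDN_0$. Let $\mu_i$ be the image of $\theta_i(z)dz$ under $z\mapsto e^{z\mathsf x}$ for odd $i$, and under $z\mapsto e^{z\mathsf y}$ for even $i$. Define $\mu_i'$ by exchanging the letters.

The measures
$$\phi=\mu_1*\dots*\mu_k,\qquad\phi'=\mu_1'*\dots*\mu_k'$$
are the images of a smooth compactly supported density under the submersions $\Gamma_k$ and $\Gamma_k'$. They therefore have densities in $C_c^\infty(G_+)$. Let $\psi$ be the difference of these densities.

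If $p$ is a polynomial of degree less than $N_0$ in each $\zeta_l$, then $p\circ\Gamma_k$ and $p\circ\Gamma_k'$ have degree at most $SDN_0$. Hence $\int p\,d\phi=\int p\,d\phi'=p(\mathbf 1)$, and $\int p\psi=0$. We deduce that
$$\psi=\sum_{l=1}^D\partial_{\zeta_l}^{N_0}\psi_l,\qquad\psi_l\in C_c^\infty(G_+). \tag{10}$$
Indeed, take an open box in $G_+$ that contains the support of $\psi$. On its $l$-th side, fix test functions biorthogonal to $1,\zeta_l,\dots,\zeta_l^{N_0-1}$, and let $\Pi_l$ be the associated projection in that variable. For any test function $\chi$ on the box, $\chi-\Pi_l\chi$ has $N_0$ vanishing moments in $\zeta_l$. It is thus the $N_0$-th derivative in $\zeta_l$ of a test function on the box. Since $\Pi_1\cdots\Pi_D\psi=0$, telescoping gives (10).

The operator $\partial_{\zeta_l}^{N_0}$ has a unique expansion in the ordered monomials of the homogeneous basis of $\mathfrak g$, with polynomial coefficients. By homogeneity under dilations, only monomials of weight at least $N_0$ occur. Step 1 then gives
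$$\partial_{\zeta_l}^{N_0}=A_l\mathsf x^r+B_l\mathsf y^r,$$
where $A_l$ and $B_l$ are differential operators with polynomial coefficients. Taking formal adjoints and using (10), we obtain
$$\psi=\mathsf x^r\chi+\mathsf y^r\chi',\qquad\chi,\chi'\in C_c^\infty(G_+). \tag{11}$$

*Step 5: conclusion.* We have
$$\mu_1-\phi=\sum_{i=2}^k\mu_1*\dots*\mu_{i-1}*(\delta_{\mathbf 1}-\mu_i),$$
and the same identity holds with primes. Each term has compact support in $G_+$, and is $\mathsf x$-null or $\mathsf y$-null by (a). Together with (11) and (b), this gives
$$\mu_1-\mu_1'=\nu_{\mathsf x}+\nu_{\mathsf y},$$
where $\nu_{\mathsf x}$ is $\mathsf x$-null, $\nu_{\mathsf y}$ is $\mathsf y$-null, and both have compact support in $G_+$. Set
$$\nu=\mu_1-\nu_{\mathsf x}=\mu_1'+\nu_{\mathsf y}.$$
Then $\delta_{\mathbf 1}-\nu=(\delta_{\mathbf 1}-\mu_1)+\nu_{\mathsf x}$ is $\mathsf x$-null, and $\delta_{\mathbf 1}-\nu=(\delta_{\mathbf 1}-\mu_1')-\nu_{\mathsf y}$ is $\mathsf y$-null. This proves (ii). □

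### 4.2 Proof of Lemma 2

Use an orthonormal basis to identify the elements of $H$ with sequences. Let $\Lambda_u$ be the law of a sequence $\theta$ of independent Gaussian variables, with means given by $u$ and common variance $\varsigma^2=\{2\kappa\log(2/p)\}^{-1}$. Then
$$\mathrm{KL}(\Lambda_u,\Lambda_0)=\frac{\|u\|^2}{2\varsigma^2}=\kappa\|u\|^2\log(2/p).$$
Define $\langle k_t,\theta\rangle$ as the upper limit of the partial sums, which is jointly measurable in $(t,\theta)$. Under $\Lambda_u$, it is Gaussian with mean $\langle k_t,u\rangle$ and variance at most $\varsigma^2\kappa$. It therefore deviates from its mean by more than $1$ with probability at most $p$.

Let $A_\theta=\{t\in A:|\langle k_t,\theta\rangle|>2\}$. For $y\in[0,1]$, we have $1-(1-e^{-1})y\le e^{-y/2}$. So, for each $\theta$, the variable
$$\exp\{J\mathsf P(A_\theta)/2-J\mathsf P_J(A_\theta)\}$$
has expectation at most $1$ over the design. By Fubini's theorem and Markov's inequality, its integral against $\Lambda_0$ is at most $e^x$ with probability at least $1-e^{-x}$.

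On this event, the entropy inequality $\int F\,d\Lambda_u\le\mathrm{KL}(\Lambda_u,\Lambda_0)+\log\int e^F d\Lambda_0$ gives, for all $u$,
$$\frac12\int\mathsf P(A_\theta)\,\Lambda_u(d\theta)\le\int\mathsf P_J(A_\theta)\,\Lambda_u(d\theta)+\frac{\kappa\|u\|^2\log(2/p)+x}J .$$
The left side is at least $\frac14\mathsf P\{t\in A:|\langle k_t,u\rangle|>3\}$. The integral on the right is at most $\mathsf P_J\{t\in A:|\langle k_t,u\rangle|>1\}+p\,\mathsf P_J(A)$. The lemma follows. □
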